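# The Information Complexity of Weakly Nonmonotone Pseudoboolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a weakly nonmonotone unimodal function of $n$ Boolean variables, steepest descent follows a shortest path to the minimum point from every initial point. We ask how many evaluations an arbitrary algorithm needs, in the worst case, to minimize such a function when the range of values is unrestricted. For deterministic algorithms the answer is $n^2/2+O(n\log^2 n)$, and it is attained by steepest descent that never inverts a coordinate twice. For success probability $2/3$, the randomized complexity lies between $\Omega(n^2/\log n)$ and $(3/8+o(1))n^2$, and the quantum complexity lies between $\Omega(n^{3/2}/\sqrt{\log n})$ and $O(n^{3/2})$.

**Key words:** unimodal pseudoboolean functions, steepest descent, query complexity, lower estimates.

## 1. Introduction

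Antamoshkin and Semenkin (1998) studied weakly nonmonotone functions, for which the best neighbour of every nonoptimal point is closer to the minimum point. They proved that their local search minimizes such a function in at most $n^2-n+2$ evaluations. Their introduction also says that local search realizes the information complexity of this class, but the paper gives no lower estimate for other algorithms.

The aim of the present work is to find this complexity. Steepest descent never makes a wrong move on these functions, yet it examines a whole neighbourhood to learn one coordinate. Can an algorithm do substantially better if it may jump anywhere, remember everything and use the exact values?

On familiar subclasses it can. One example is LeadingOnes with a hidden target and a hidden order of coordinates, taken with the opposite sign. Afshani *et al.* (2019) showed that its deterministic complexity is $\Theta(n\log n)$ and its randomized complexity is $\Theta(n\log\log n)$. These give the strongest published lower estimates for the whole class that we know. The exponential estimates for general local search (Aldous, 1983; Llewellyn, Tovey and Trick, 1989; Aaronson, 2006; Zhang, 2009) depend on long paths of descent, which cannot occur here.

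We consider the problem
$$f(X)\longrightarrow\min,\qquad X\in B_2^n=\{0,1\}^n,$$
where $f$ is weakly nonmonotone and is accessible only through evaluations, also called queries. Let $T_{\rm det}$, $T_{\rm ran}$ and $T_{\rm qu}$ be the least worst-case numbers of queries for deterministic, randomized and quantum algorithms. The last two must succeed with probability at least $2/3$. With no restriction on the range of $f$, we prove
$$\frac{n^2}{2}-O(n\log^2 n)\le T_{\rm det}\le \frac{n(n+1)}2+1,\tag{1}$$
$$\Omega\Big(\frac{n^2}{\log n}\Big)\le T_{\rm ran}\le\Big(\frac38+o(1)\Big)n^2,\tag{2}$$
$$\Omega\Big(\frac{n^{3/2}}{\sqrt{\log n}}\Big)\le T_{\rm qu}\le O(n^{3/2}).\tag{3}$$
The upper estimates are simple, and the lower estimates are the contribution of this paper. We do not close the logarithmic gaps in (2) and (3).

Section 2 contains the definitions and two constructions of hard functions. Section 3 gives the algorithms and proves (1)–(3). Section 4 contains concluding remarks.

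## 2. Notions and Auxiliary Results

We write $X=(x_1,\dots,x_n)$ and denote the Hamming distance by $d$. The point $X\oplus e_i$ is obtained by inverting $x_i$, and we call $i$ a *direction*. The set of neighbours of $X$ is $O_1(X)$, and $\bar O(X)=O_1(X)\cup\{X\}$. A neighbour of $X$ is *inner* with respect to $Z$ if it is closer to $Z$ than $X$ is, and *outer* otherwise. Throughout, $n$ is sufficiently large.

DEFINITION 1. The class $\mathcal W_n$ consists of the functions $f:B_2^n\to\mathbb R$ with two properties:

1. There is exactly one point $X^*$ at which $f$ is strictly smaller than at all its neighbours.
2. For each $X\ne X^*$, every point minimizing $f$ on $O_1(X)$ is inner with respect to $X^*$.

Such a function is *monotone* if $d(X,X^*)<d(Y,X^*)$ implies $f(X)\le f(Y)$. Otherwise it is *weakly nonmonotone*. The injective weakly nonmonotone functions form the class $\mathcal W_n^0$.

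REMARK 1. If $X\ne X^*$, the value at its best neighbour is at most $f(X)$. Hence $X^*$ is the unique global minimum point. An injective function with global minimum point $Z$ belongs to $\mathcal W_n$ if and only if, for every $X\ne Z$, its minimum on $\bar O(X)$ is attained at an inner neighbour.

REMARK 2. Our upper estimates hold on all of $\mathcal W_n$, and our lower estimates hold already on $\mathcal W_n^0$. Thus conventions about ties and monotone functions do not affect (1)–(3). In the quantum case the values are $b$-bit integers, a query is the map $|X,u\rangle\mapsto|X,u\oplus f(X)\rangle$, and the worst case is also taken over $b$, which the algorithm knows.

We first prepare the deterministic estimate. Put
$$\tau=\lceil4\log_2n\rceil,\quad m=\lceil8\sqrt n\rceil,\quad K=n-m,\quad L=\lfloor\log_2n\rfloor+1,$$
$$T_0=K(n-\tau)-\binom K2-6KL^2=\frac{n^2}2-O(n\log^2n).\tag{4}$$
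The first lemma will limit what an algorithm can save by examining overlapping neighbourhoods.

**Lemma 1.** *Let $\Gamma$ be an orientation of a simple graph on $k\le n$ points of $B_2^n$. Suppose that the ends of each arc differ in exactly two coordinates, and that these pairs of coordinates are disjoint for arcs with a common tail. Then $\Gamma$ has at most $6kL^2$ arcs.*

*Proof.* Suppose there are more. Repeatedly deleting vertices of total degree at most $6L^2$ leaves a nonempty subgraph in which all degrees exceed $6L^2$. Fix a vertex $W$ of this subgraph. Let its layer $t$ consist of the vertices at Hamming distance $2t$ from $W$, and let $n_t$ be their number.

A vertex of layer $t$ is joined to at most $\binom{2t}2$ vertices of layer $t-1$. An arc inside layer $t$ uses one of the $2t$ coordinates in which its tail differs from $W$. By disjointness there are at most $2tn_t$ such arcs, and they contribute at most $4tn_t$ to the sum of degrees.

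Put $b_t=\binom{2t+2}2=\binom{2t}2+4t+1$. Counting the arcs between layers $t$ and $t+1$ from both sides gives
$$(6L^2-b_t)\,n_t\le b_t\,n_{t+1}.$$
For $t<L$ we have $b_t\le2L^2$, so $n_{t+1}\ge2n_t$. Therefore $n_L\ge2^L>n$, a contradiction. ∎

DEFINITION 2. A sequence of distinct points $X^1,\dots,X^k$, with directions $a_1,\dots,a_{k-1}$, is *supported* by a set $Q\subset B_2^n$ if, for each $j$, all but at most $\tau$ directions $i$ satisfy at least one of the following conditions:

- (a) $i=a_l$ and $x_i^j\ne x_i^l$ for some $l<j$;
- (b) $X^j\oplus e_i\in\bar O(X^l)$ for some $l<j$;
- (c) $X^j\oplus e_i\in Q$.

This property is preserved when $Q$ is enlarged or the sequence is replaced by an initial segment.

**Lemma 2.** *If $Q$ supports a sequence of length $k\le n$, then*
$$\operatorname{card}Q\ge k(n-\tau)-\binom k2-6kL^2.$$

*Proof.* Let $s_j$ be the number of directions satisfying (a) or (b) at $X^j$. At least $n-\tau-s_j$ neighbours of $X^j$ lie in $Q$ and in no $\bar O(X^l)$ with $l<j$. These sets of neighbours are disjoint for different $j$. Hence
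$$\operatorname{card}Q\ge k(n-\tau)-\sum_js_j.\tag{5}$$

Consider the directions for which a given $l<j$ verifies (a) or (b). If $d(X^l,X^j)\ge3$, only $a_l$ is possible. If $d(X^l,X^j)\le2$, only the coordinates in which the two points differ are possible. Thus $l$ accounts for at most one direction unless the distance is 2.

For each $l<j$ with $d(X^l,X^j)=2$, regard the two differing coordinates as an edge. These edges form a graph $G_j$ without isolated vertices. Let $c_j$ be the number of its components. The number of vertices of $G_j$ exceeds the number of edges by at most $c_j$, so
$$s_j\le j-1+c_j.$$
Select one edge in each component of each $G_j$, and draw the corresponding arc $X^j\to X^l$. Lemma 1 applies to these arcs and gives $\sum_jc_j\le6kL^2$. Substitution in (5) finishes the proof. ∎

COROLLARY 1. A sequence supported by fewer than $T_0$ points has length less than $K$.

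*Proof.* Otherwise apply Lemma 2 to its first $K$ terms. ∎

**Lemma 3.** *If $Q$ supports a sequence of length $k\le K$, then $d(X^j,Q)\le m/4-3$ for all $j$.*

*Proof.* At each term, fewer than $K$ directions satisfy (a). So at least $m-\tau$ satisfy (b) or (c). If $d(X^j,Q)\ge2$, none satisfies (c). For $l\neq j$, the set $\bar O(X^l)$ contains at most two neighbours of $X^j$, and it contains none if $d(X^l,X^j)>2$. Consequently, a term at distance at least 2 from $Q$ has at least $(m-\tau)/2$ earlier terms within distance 2.

Starting at $X^j$, we can therefore pass to earlier terms by steps of length at most 2 until the distance from $Q$ is at most 1. Put $r=\lfloor d(X^j,Q)/6\rfloor$. For each $s=1,\dots,r$ we meet a term at distance $6s-1$ or $6s$ from $Q$.

These $r$ terms are pairwise at distance at least 5. Their balls of radius 2 are disjoint, so $r(m-\tau)/2\le n$. Hence
$$d(X^j,Q)<\frac{12n}{m-\tau}+6=\Big(\frac32+o(1)\Big)\sqrt n,$$
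whereas $m/4\ge2\sqrt n$. ∎

The next definition describes the commitments of an adversary. It has answered the queries in $Q$ and has also disclosed several whole neighbourhoods.

DEFINITION 3. A *position* consists of a set $Q$, a list of distinct points $X^1,\dots,X^k$, and an injective real function $v$ on $R=Q\cup\bigcup_j\bar O(X^j)$, such that:

1. the minimum of $v$ on each $\bar O(X^j)$ is attained at a neighbour $X^j\oplus e_{a_j}$;
2. the list, with these directions, is supported by $Q$;
3. the subcube $U=\{Z: z_{a_j}\ne x^j_{a_j},\ j=1,\dots,k\}$ is nonempty.

A direction $i$ is *open* at $X$ if $X\oplus e_i\notin R$ and $z_i\ne x_i$ for some $Z\in U$. The position is *stable* if every unlisted point has more than $\tau$ open directions.

**Lemma 4.** *Consider a stable position with $\operatorname{card}Q<T_0$, and any point $Y$. There are at least two points $Z\in U$ such that $d(Z,Q\cup\{Y\})>m/4$ and $v$ extends to a function in $\mathcal W_n^0$ with minimum point $Z$.*

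*Proof.* By Corollary 1, $U$ has more than $m$ free coordinates. Choose $Z\in U$ uniformly. By Hoeffding's inequality, the distance condition fails with probability at most $(n^2+1)e^{-m/8}=o(1)$.

Since $\operatorname{card}R\le3n^2$, at most $3n^3$ points have a neighbour in $R$. Let $X$ be an unlisted point among them. If one of its open directions is a fixed coordinate of $U$, this direction leads towards every $Z\in U$. Otherwise its open directions lead towards $Z$ independently, each with probability $1/2$. So the probability that $X$ has no inner neighbour outside $R$ is at most $2^{-\tau}\le n^{-4}$.

Thus a fraction $1-o(1)$ of the points $Z\in U$ satisfy the distance condition and give every unlisted $X\ne Z$ an inner neighbour outside $R$. Fix such a $Z$. By Lemma 3, $d(Z,R)>2$. Put $f=v$ on $R$ and
$$f(X)=\sum_{i:\,x_i\ne z_i}2^i-c\qquad(X\notin R),$$
where $c$ is so large that these values lie below all values of $v$. Then $f$ is injective and is least at $Z$.

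At listed points the criterion of Remark 1 holds because $Z\in U$. At an unlisted $X\ne Z$, an inner neighbour outside $R$ has a smaller value than $X$ and than every outer neighbour, whether or not those points lie in $R$. Hence $f\in\mathcal W_n$. Finally, $f(Z\oplus e_1\oplus e_2)<f(Z\oplus e_3)$, so $f$ is not monotone. ∎

For randomized and quantum algorithms we use a random function. It starts from the lexicographic order, whose minimum takes $\Omega(n)$ queries to find from rankings alone (Doerr and Winzen, 2014). We disguise the numerical values and then erase most of them.

DEFINITION 4. Let $M=4^n$ and $0\le p\le1$. Choose independently:

- a uniform point $Z\in B_2^n$;
- a uniform number $r_w\in\{0,\dots,M-1\}$ for each binary word $w$ of length less than $n$;
- a set $C$ containing each point independently with probability $p$.

Put
$$\ell_j(X)=\big(r_{x_1\dots x_{j-1}}+(x_j\oplus z_j)\big)\bmod M,\qquad g(X)=\sum_{j=1}^n\ell_j(X)M^{n-j}.$$
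The *erased function* is
$$h(X)=\begin{cases}g(X),&X\in C,\\ M^n+\sum_jx_j2^{j-1},&X\notin C.\end{cases}$$

For an algorithm making at most $T$ queries on every oracle, put
$$\lambda=\begin{cases}eTp&\text{in the randomized case},\\ 2eT\sqrt p&\text{in the quantum case}.\end{cases}\tag{6}$$

The quantum part of the next lemma uses the polynomial method of Beals *et al.* (2001). Treating an output probability as a polynomial in a parameter of the oracle, with a multiple zero, follows Zhandry (2012). Aaronson (2005) used a related argument.

**Lemma 5.** *Let such an algorithm, run on $h$, return a point $Y$. Let $S$ be a set of $s\ge1$ coordinates, and put $\chi_S(X)=\prod_{i\in S}(-1)^{x_i}$. Then $F_S(p)=\mathbf E[\chi_S(Y)\chi_S(Z)]$ satisfies*
$$|F_S(p)|\le(\lambda/s)^s.$$

*Proof.* Take $t\ge1$ distinct points and form the tree of their prefixes. Different nodes $w$ use independent numbers $r_w$. At a node with one child, the digit $\ell_j$ is uniform for every $Z$. At a node with two children, the joint distribution of the two digits depends on one coordinate of $Z$. There are $t-1$ nodes with two children. Thus the joint distribution of $g$ at these points depends on fewer than $t$ coordinates of $Z$.

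A *pattern* is an event $\Pi$ prescribing the values of $h$ at some $u$ points. If exactly $t$ of the prescribed values are less than $M^n$, then
$$\Pr\{\Pi\mid Z\}=p^t(1-p)^{u-t}\varphi(Z),\tag{7}$$
where $\varphi$ does not depend on $p$ and depends on at most $t$ coordinates. Therefore
$$\mathbf E[\mathbf 1_\Pi\,\chi_S(Z)]=0\qquad\text{if }t<s.\tag{8}$$

For a randomized algorithm, fix its random choices and assume that it never repeats a query. The leaves of its decision tree are disjoint patterns, and $Y$ is constant on each. By (8), $|F_S(p)|$ is at most the probability that at least $s$ queries lie in $C$. Given the past, each new query lies in $C$ with probability $p$. Hence
$$|F_S(p)|\le\binom Tsp^s\le(eTp/s)^s.$$

For a quantum algorithm, the final amplitudes are polynomials of degree at most $T$ in the indicators of the events $h(X)=a$, since each query raises the degree by at most one. So the mean of $\chi_S(Y)$, given $h$, is a linear combination of indicators of patterns with $u\le2T$. By (7) and (8), $F_S$ is a polynomial of degree at most $2T$ that is divisible by $p^s$. Also $|F_S|\le1$ on $[0,1]$.

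By V. A. Markov's inequality (see Borwein and Erdélyi, 1995), a real polynomial $F$ of degree at most $N$ with $|F|\le1$ on $[0,1]$ satisfies
$$|F^{(s)}|\le\frac{(2N^2)^s}{1\cdot3\cdots(2s-1)}\qquad\text{on }[0,1].$$
Taylor's formula at zero now gives
$$|F_S(p)|\le\frac{(16T^2p)^s}{(2s)!}\le\Big(\frac{2eT\sqrt p}{s}\Big)^{2s}.$$
Since $|F_S|\le|F_S|^{1/2}$, the assertion follows. ∎

COROLLARY 2. If $\lambda\le n/200$, then $\Pr\{d(Y,Z)\le n/4\}\le e^{-0.03n}$.

*Proof.* Put $\Phi=\prod_i\big(1+\tfrac12(-1)^{y_i+z_i}\big)>0$. Expanding the product and using Lemma 5, we obtain
$$\mathbf E\,\Phi\le\sum_{s\ge0}\frac{(n\lambda/2)^s}{(s!)^2}\le e^{\sqrt{2n\lambda}}\le e^{0.1n}.$$
If $d(Y,Z)\le n/4$, then $\Phi\ge(27/16)^{n/4}>e^{0.13n}$. This event therefore has probability at most $e^{-0.13n}\,\mathbf E\,\Phi$. ∎

The erased function need not belong to $\mathcal W_n$. We repair it and show that the repairs are hard to find.

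DEFINITION 5. A point $X$ is *deficient* if $d(X,Z)>n/4$ and none of its inner neighbours lies in $C$. Let $D$ consist of the points within distance $n/4$ of $Z$ and all neighbours of deficient points. The *repaired function* $f$ equals $g$ on $D$ and $h$ elsewhere.

**Lemma 6.** *With probability at least $1-2^{-n}$, the repaired function belongs to $\mathcal W_n^0$ and has minimum point $Z$.*

*Proof.* With the stated probability, no $r_w$ equals $M-1$. In that case, of any two distinct points, the smaller value of $g$ belongs to the one that agrees with $Z$ at their first differing coordinate. In particular, every step towards $Z$ decreases $g$.

The function $f$ is injective, and $f\ge g$ with equality on $C\cup D$. So $f$ is least at $Z$. Every $X\ne Z$ has an inner neighbour in $C\cup D$. The value of $f$ at this neighbour is smaller than at $X$ and at every outer neighbour, so Remark 1 applies. Finally, $f(Z\oplus e_2\oplus e_3)<f(Z\oplus e_1)$, so $f$ is not monotone. ∎

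**Lemma 7** (the hybrid argument of Bennett *et al.*, 1997). *Let two oracles $h,h'$ agree outside a set $A$. For an algorithm with $T$ queries, let $q_t(A)$ be the probability that its $t$th query to $h$, measured in the quantum case, lies in $A$. Then, for every set $J$ of outputs,*
$$\Pr\nolimits_{h'}\{Y\in J\}\le2\Pr\nolimits_h\{Y\in J\}+8T\sum_{t=1}^Tq_t(A).$$

*Proof.* In the randomized case the two runs coincide until a query lies in $A$. In the quantum case, replacing the queries one at a time shows that the final states differ in norm by at most $2\sum_t\sqrt{q_t(A)}$. Apply $(a+b)^2\le2a^2+2b^2$ and the Cauchy–Schwarz inequality. ∎

**Lemma 8.** *Let $p=40\ln n/n$. A randomized or quantum algorithm with $\lambda\le n/200$, run on $h$, returns a point of $D$ with probability at most $11n^{-5}$.*

*Proof.* By (6), $T\le n^2$. Fix $Z$ and the numbers $r_w$. A point $X$ with $d(X,Z)>n/4$ is deficient with probability at most $(1-p)^{n/4}\le n^{-10}$.

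Let $h_X$ be obtained from $h$ by removing the inner neighbours of $X$ from $C$. The distribution of $h_X$ is that of $h$ conditioned on $X$ being deficient. Moreover, $h_X=h$ outside $O_1(X)$. Lemma 7 gives
$$\Pr\{X\text{ is deficient},\ Y\in O_1(X)\}\le n^{-10}\,\mathbf E_C\Big[2\Pr\nolimits_h\{Y\in O_1(X)\}+8T\sum_tq_t(O_1(X))\Big].$$
Every point belongs to exactly $n$ sets $O_1(X)$. Summing over $X$, we see that $Y$ is a neighbour of a deficient point with probability at most
$$n^{-10}(2n+8nT^2)\le10n^{-5}.$$
Corollary 2 bounds the probability that $Y$ lies in the remaining part of $D$. ∎

## 3. Algorithms and Limits of Efficiency

A coordinate inverted by steepest descent is correct from then on. This suggests an elementary change to the local search of Antamoshkin and Semenkin.

**Algorithm 1.**

1. Choose $X\in B_2^n$, evaluate $f(X)$ and put $I=\{1,\dots,n\}$.
2. Evaluate $f(X\oplus e_i)$ for all $i\in I$. If all these values exceed $f(X)$, or $I$ is empty, return $X$.
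3. Take $i\in I$ giving the least value. Replace $X$ by $X\oplus e_i$, delete $i$ from $I$ and go to 2.

**Theorem 1.** *Algorithm 1 minimizes every $f\in\mathcal W_n$ in at most $n(n+1)/2+1$ evaluations. From a uniformly random initial point it makes $(3n^2+5n)/8+1$ evaluations on the average.*

*Proof.* By induction, $I$ contains every coordinate in which $X$ differs from $X^*$. So, if $X\ne X^*$, step 2 examines all the best neighbours. By Remark 1 the algorithm does not stop, and it moves to an inner neighbour. At $X^*$ it stops.

From initial distance $k$, the number of evaluations is
$$1+\sum_{j=0}^k(n-j)=1+(k+1)n-\frac{k(k+1)}2.\tag{9}$$
This is greatest at $k=n$. For a random initial point, substitute $\mathbf Ek=n/2$ and $\mathbf Ek^2=(n^2+n)/4$. ∎

COROLLARY 3. $T_{\rm ran}\le3n^2/8+O(n^{3/2})$.

*Proof.* In (9), $k\le n/2+\sqrt n$ with probability at least $1-e^{-2}>2/3$. ∎

**Theorem 2.** *A deterministic algorithm that minimizes every $f\in\mathcal W_n^0$ makes at least $T_0=n^2/2-O(n\log^2n)$ evaluations in the worst case.*

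*Proof.* Suppose that it always makes fewer than $T_0$ queries. We answer them while maintaining a stable position in which $Q$ is the set of queried points. The empty position is stable.

When a point $Y$ is queried, choose $Z$ and an extension $f$ of $v$ by Lemma 4. Answer $f(Y)$, add $Y$ to $Q$ and put $v(Y)=f(Y)$. This gives a position with $d(Z,Q)>m/4$. We restore its stability while keeping this same $f$.

Suppose an unlisted point $X$ has at most $\tau$ open directions. Every direction that is not open satisfies (a), (b) or (c) of Definition 2 for $X^{k+1}=X$. Thus $Q$ supports the extended list. By Corollary 1, $k+1<K$. By Lemma 3, $d(X,Q)<m/4$, so $X\ne Z$.

Append $X$ to the list and extend $v$ to $\bar O(X)$ by the values of $f$. Since $f\in\mathcal W_n^0$, its minimum on $\bar O(X)$ is attained at a neighbour closer to $Z$. Therefore $Z$ remains in $U$, and we again have a position. Repeat this operation as long as possible. The length of the list stays below $K$, so the process ends in a stable position.

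When the algorithm stops, Lemma 4 supplies two functions in $\mathcal W_n^0$ that agree with all the answers and have different minimum points. The algorithm is wrong on at least one of them. ∎

Theorems 1 and 2 prove (1).

**Theorem 3.** *An algorithm that minimizes every $f\in\mathcal W_n^0$ with probability at least $2/3$ needs $\Omega(n^2/\log n)$ queries if it is randomized, and $\Omega(n^{3/2}/\sqrt{\log n})$ queries if it is quantum. This holds already for functions with $(2n^2+1)$-bit integer values.*

*Proof.* Put $p=40\ln n/n$. The values of the erased and repaired functions have at most $2n^2+1$ bits. Let the algorithm make at most $T$ queries, and stop it after $T$ queries also on functions outside the class.

Suppose that $\lambda\le n/200$. By Lemma 6, on the repaired function the algorithm returns $Z$ with probability at least $\frac23(1-2^{-n})$.

Now run it on $h$. Since $Z\in D$, Lemma 8 shows that it returns $Z$ with probability at most $11n^{-5}$. That lemma also applies to the algorithm which stops just before the $t$th query and returns the query point, measuring it in the quantum case. Hence $\mathbf E\,q_t(D)\le11n^{-5}$ for every $t$.

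The functions $f$ and $h$ agree outside $D$. Averaging the inequality of Lemma 7, we obtain
$$\mathbf E\Pr\nolimits_f\{Y=Z\}\le(2+8T^2)\cdot11n^{-5}\le\frac{110}n,$$
a contradiction. Therefore $\lambda>n/200$. By (6), this means $T>n/(200ep)$ in the randomized case and $T>n/(400e\sqrt p)$ in the quantum case. ∎

It remains to give the quantum algorithm. The procedure of Dürr and Høyer (1996) finds a least entry among $n$ entries with probability at least $1/2$, using $O(\sqrt n)$ queries. Taking the better of two runs raises the probability to $3/4$.

**Algorithm 2.**

1. Choose any initial point.
2. Repeat $6n$ times: apply the two-run procedure to the neighbours of the current point, and move to the neighbour returned.
3. Evaluate $f$ at all visited points and return the best one.

**Theorem 4.** *Algorithm 2 minimizes every $f\in\mathcal W_n$ with probability at least $2/3$, using $O(n^{3/2})$ quantum queries.*

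*Proof.* Until $X^*$ is reached, each move decreases the distance to it by 1 with probability at least $3/4$, and otherwise increases it by 1. The expected decrease is at least $1/2$ per move, so the expected time of the first visit to $X^*$ is at most $2n$. This time exceeds $6n$ with probability at most $1/3$. Once $X^*$ has been visited, step 3 returns it. Each move costs $O(\sqrt n)$ queries. ∎

Corollary 3 and Theorems 3 and 4 prove (2) and (3).

## 4. Concluding Remarks

For deterministic algorithms, the assertion that local search realizes the information complexity of weakly nonmonotone functions is correct in order of magnitude. The estimate $n^2-n+2$ is asymptotically twice the true value. Once inverted coordinates are excluded from further examination, steepest descent is optimal up to terms of lower order.

Randomization provably helps: a random initial point reduces the leading constant from $1/2$ to $3/8$. No randomized algorithm, evolutionary or otherwise, can gain more than a logarithmic factor on the whole class. Quantum search of each neighbourhood gains a factor of order $\sqrt n$, and it is optimal up to a factor $O(\sqrt{\log n})$.

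The logarithms in (2) and (3) have one source. The points of $C$ are chosen independently, so about $\log n$ values per neighbourhood must be kept to make deficient points rare. Whether $T_{\rm ran}=\Theta(n^2)$ and $T_{\rm qu}=\Theta(n^{3/2})$ remains open.
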